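# Benign and harmful overfitting in temporal-difference learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An overparametrized value function can satisfy every sampled Bellman equation exactly, even when rewards and transitions are random. In regression, spectral conditions on the features ensure that such interpolation is benign. Whether this is true of temporal-difference (TD) learning has remained open. We settle the question for on-policy evaluation with kernels, in the regime where the Gram matrix of the low-eigenvalue features concentrates. Up to constants and a vanishing remainder, the worst-case error of TD equals the regression bias plus a *leakage* term, which is caused by an implicit dependence on future states. Leakage vanishes for independent transitions and for chains with bounded transition densities, so benign overfitting is possible on a single trajectory. For reversible chains with nonnegative spectrum, leakage is proportional to the one-step autocorrelation of the low-eigenvalue features. In particular, on a high-dimensional factored chain, ridgeless TD with the Gaussian kernel or the ReLU neural tangent kernel is inconsistent, although ridgeless regression on the same states is consistent.

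## 1 INTRODUCTION

Value functions are often trained by replaying a fixed set of transitions through a model with more parameters than data points. Run to convergence, such training drives every sampled TD error to zero and therefore fits the randomness of the transitions. In supervised learning, fitting noise can be harmless: many features with small eigenvalues absorb it and act on the other features as a ridge penalty (Bartlett et al., 2020; Ghorbani et al., 2021).

Much less is known for TD. Its overparametrized fixed point has been identified (Xiao et al., 2022), but existing consistency theorems for kernel and neural TD rely on a penalty, a projection, or a single pass over the data. To our knowledge, it is unknown when the interpolating fixed point converges to the true value function. The regression proofs do not apply. They condition on the inputs and average over the noise, whereas the noise in a TD target is a function of the next input.

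An example shows that this difference matters. Let the state be $x\in\{\pm1\}^d$. At each step, each coordinate is kept with probability $0.99$ and otherwise redrawn. With reward $x_1$ and discount $0.99$, the value function is $V(x)\approx50.25\,x_1$. Use the kernel $(1+\langle x,y\rangle/d)^2$ with $n\approx d^{3/2}$ samples, and let $d\to\infty$. Our results give three limits:

- Interpolating independently perturbed values of $V$ along a trajectory recovers $V$.
- Interpolating TD on independent transitions recovers $V$.
- Interpolating TD on a trajectory converges to approximately $1.73\,x_1$.

### 1.1 Our Contributions

**A characterization of benign overfitting for TD.** Section 2 shows that kernel TD, with any ridge parameter including zero, is close to an explicit population estimator. It also shows that batch TD and fitted value iteration converge. We assume neither Gaussian nor independent features. Section 3 gives matching upper and lower bounds on the worst-case error of the population estimator. These yield a necessary and sufficient condition for consistency, and Section 3.1 verifies it for single trajectories in fixed dimension.

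**A separation between TD and regression.** Section 3.2 computes the limit of TD for inner-product kernels on a high-dimensional factored chain. Every nonconstant component of the value function is underestimated. The recovered fraction tends to zero as the dynamics slow down and the horizon grows. No bounded ridge parameter removes this bias, but discarding most of the transitions does.

### 1.2 Related Work

**Overparametrized policy evaluation.** The closest work is that of Xiao et al. (2022), who describe the interpolating limits of TD, fitted value iteration and residual minimization, and bound their errors in terms of the sampled features. Thomas (2022) and Che et al. (2024) study the effect of overparametrization on stability. Brellmann et al. (2024) derive double descent curves for regularized least-squares TD with random features. These works do not characterize consistency under interpolation. Duan et al. (2024) and Duan and Wainwright (2022) obtain sharp rates for kernel TD with an explicit penalty. Cai et al. (2019) analyze projected neural TD with fresh samples.

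**Benign overfitting in regression.** Splitting the features into a head and a tail is standard (Bartlett et al., 2020). Our fixed-sample argument extends the deterministic reduction of McRae et al. (2022) to a nonsymmetric system, and Lemma 2 is their second-moment bound applied to dependent samples. Ghorbani et al. (2021) and Mei et al. (2022) show that inner-product kernel interpolation learns the low-degree part of a regression function. Theorem 4 is the TD counterpart. Nakakita and Imaizumi (2022) treat Gaussian time series with noise independent of the covariates, which excludes the effect studied here.

**Instrumental variables.** Least-squares TD is an instrumental-variable method (Bradtke and Barto, 1996), whereas minimizing squared TD errors is biased (Baird, 1995). In econometrics, generalized least squares is known to be inconsistent when errors are correlated with future regressors (Hansen and Hodrick, 1980; Hayashi and Sims, 1983). We show that interpolation implicitly performs such a reweighting, and we determine the size of the resulting bias.

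## 2 KERNEL TEMPORAL-DIFFERENCE LEARNING

### 2.1 Kernel TD Introduction

Let $P$ be a Markov kernel on a standard Borel space, with stationary law $\mu$. We write $\|\cdot\|$ for the $L_2(\mu)$ norm of a function and the operator norm of a matrix, and $|\cdot|$ for the Euclidean norm.

A transition $(X,R,X')$ has $X\sim\mu$, $X'\sim P(X,\cdot)$, and a square-integrable reward whose law depends on $(X,X')$. For a discount $\gamma\in[0,1)$, the value function and the Bellman noise are
$$V=(I-\gamma P)^{-1}\mathbf E[R\mid X=\cdot\,],\qquad \xi=R+\gamma V(X')-V(X).$$
Thus $\mathbf E[\xi\mid X]=0$. We observe $n\ge6$ transitions $(X_i,R_i,X_i')$ in one of two designs.

- **Trajectory:** $(X_i)$ is the stationary chain and $X_i'=X_{i+1}$. The rewards are independent given the states.
- **Independent:** the transitions are i.i.d.

In both cases we extend the data to a stationary sequence indexed by $\mathbb Z$.

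Let $k(x,y)=\sum_\ell\lambda_\ell v_\ell(x)v_\ell(y)$, with $\lambda_1\ge\lambda_2\ge\dots\ge0$ and $(v_\ell)$ orthonormal in $L_2(\mu)$. Put $K_{il}=k(X_i,X_l)$, $K'_{il}=k(X_i',X_l)$ and $\mathbf R=(R_1,\dots,R_n)$. The kernel TD estimate with ridge parameter $\alpha\ge0$ is
$$\widehat V=\sum_{i=1}^n u_i\,k(X_i,\cdot),\qquad (K-\gamma K'+\alpha I)u=\mathbf R.\tag{1}$$
When $\alpha=0$ it interpolates: $\widehat V(X_i)=R_i+\gamma\widehat V(X_i')$ for all $i$. It is the fixed point of both *batch TD* with step size $t$ and *fitted value iteration*, which are, respectively,
$$u\leftarrow u+t\big(\mathbf R-(K-\gamma K'+\alpha I)u\big),\qquad u\leftarrow(K+\alpha I)^{-1}(\mathbf R+\gamma K'u).$$
For $\alpha=0$, each step of the second iteration computes a minimum-norm interpolant.

Fix $p\ge1$ with $\lambda_p>0$. The *head* features are $\phi=(v_1,\dots,v_p)^\top$, with span $G$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$. The matrices $\Phi,\Phi'$ have rows $\phi(X_i)^\top,\phi(X_i')^\top$. The *tail* kernel is $k^\perp(x,y)=\sum_{\ell>p}\lambda_\ell v_\ell(x)v_\ell(y)$, with corresponding matrices $K_\perp,K'_\perp$.

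We describe the tail by an even real sequence $(\tau_j)$. The canonical choice is its autocorrelation,
$$\tau_j=\mathbf E\,k^\perp(X_0,X_j)=\sum_{\ell>p}\lambda_\ell\langle v_\ell,P^{|j|}v_\ell\rangle\quad\text{along the chain},\tag{2}$$
but any approximation may be used. For a trajectory, set $T_{il}=\tau_{i-l}$ and $T'_{il}=\tau_{i+1-l}$. For independent transitions, set $T=\tau_0I$ and $T'=\tau_1I$. Define
$$\Delta=\|K_\perp-T\|+\|K'_\perp-T'\|.$$

**Standing assumptions.** For constants $C_0\ge1$ and $\rho\in(0,1)$,
$$|\phi(x)|^2\le C_0p,\qquad k^\perp(x,x)\le C_0,\qquad|\tau_j|\le C_0\rho^{|j|},\qquad \tau(z):=\sum_j\tau_jz^j\ge \frac1{C_0}\ \text{ on }|z|=1.$$
Thus the kernel is scaled so that its tail has size of order one. Rescaling $k$ and $\alpha$ together does not change $\widehat V$. We also fix an integer $b$ with $\log^2n\le b\le n$. For a trajectory we require
$$\beta(b):=\int\|P^b(x,\cdot)-\mu\|_{\rm TV}\,d\mu(x)\le n^{-3}.$$
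Unless stated otherwise, $c,C$ and the constants in $\lesssim,\asymp$ depend only on $\gamma,\rho,C_0$.

### 2.2 Main Result for a Fixed Sample

Define
$$m(z)=\frac{\alpha+(1-\gamma/z)\tau(z)}{1+\alpha}\ \ \text{(trajectory)},\qquad m(z)=\frac{\alpha+\tau_0-\gamma\tau_1}{1+\alpha}\ \ \text{(independent)}.$$
On the unit circle, expand $m(z)=\sum_jm_jz^j$ and $w(z):=1/m(z)=\sum_jw_jz^j$. The *implicit instrument* is
$$Z=\sum_{j\in\mathbb Z}w_j\,\phi(X_j).$$
Set
$$B=\mathbf E\,Z\big(\phi(X_0)-\gamma\phi(X_0')\big)^\top,\qquad g=\mathbf E\,ZR_0,\qquad\Omega=\frac{1+\alpha}{n}\Lambda^{-1}.$$
The population estimator is $\overline V=\phi^\top\bar\theta$, where $\bar\theta=(B+\Omega)^{-1}g$. Lemma 4 in Appendix A shows that these objects are well defined.

For a vector-valued function $y_l$ of the $l$th transition, let
$$e_j(y)=\Big\|\frac1n\sum_{l:\ 1\le l,\,l+j\le n}\phi(X_{l+j})y_l^\top-\mathbf E\,\phi(X_j)y_0^\top\Big\|.$$
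The sampling errors of the head are
$$\Gamma=\big\|\tfrac1n\Phi'^\top\Phi'-I\big\|+\max_{|j|\le b}\big[e_j(\phi(X))+e_j(\phi(X'))\big],\qquad \Xi=\sum_{|j|\le b}|w_j|\,e_j(R).$$
Finally, let $\bar R=(\mathbf ER_0^2)^{1/2}$ and $\hat R=|\mathbf R|/\sqrt n$.

**Theorem 1 (Fixed sample).** *Suppose $\eta:=\Delta+\Gamma+\sqrt{p/n}\le c$. Then (1) has a unique solution. Fitted value iteration converges to it, as does batch TD with any sufficiently small step size. Moreover,*
$$\|\widehat V-\overline V\|\lesssim\big(\eta+\sqrt{n\lambda_{p+1}}\big)(\bar R+\hat R)+\Xi .$$

The proof is in Appendix A.

### 2.3 Concentration Results

The following lemmas hold in both designs and for every $\delta\in(0,1)$. They are proved in Appendix B.

**Lemma 1 (Head).** *If $bp\log n\le n$, then with probability at least $1-\delta-C/n$,*
$$\Gamma\lesssim\sqrt{\frac{bp\log n}{n}},\qquad\Xi\lesssim\frac{\bar R}{\delta}\sqrt{\frac{bp}{n}},\qquad\hat R\lesssim\frac{\bar R}{\delta}.$$

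**Lemma 2 (Tail, bounded transition density).** *Suppose $P(x,\cdot)\le C_1\mu$ for all $x$. Take $\tau_0=\sum_{\ell>p}\lambda_\ell$ and $\tau_j=0$ for $j\neq0$. Then*
$$\mathbf E\Delta^2\lesssim C_1n^2\sum_{\ell>p}\lambda_\ell^2+\sup_x|k^\perp(x,x)-\tau_0|^2.$$

In high dimension, $C_1$ is typically exponentially large. The next lemma needs no density bound.

**Lemma 3 (Tail, general chains).** *Let $\Delta_\infty$ be the largest absolute entry of $K_\perp-T$ and $K_\perp'-T'$. For $Y_1,\dots,Y_n$ i.i.d. from $\mu$, let*
$$\iota=n\lambda_{p+1}+n\,\mathbf E\max_{i\ne l}k^\perp(Y_i,Y_l)^2.$$
*If $\iota\le1$, then with probability at least $1-\delta-C/n$,*
$$\Delta\lesssim b\Delta_\infty+\delta^{-1}b^2\sqrt{\iota\log n}+1/n.$$

Call a sequence of problems with fixed $\gamma,\rho,C_0$ **regular** if, as $n\to\infty$,
$$\Delta\to0\ \text{in probability},\qquad bp\log n/n\to0,\qquad n\lambda_{p+1}\to0.$$
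For a regular sequence with bounded $\bar R$, Theorem 1 and Lemma 1 give
$$\|\widehat V-\overline V\|\to0\quad\text{in probability.}\tag{3}$$

### 2.4 Informal Proof Sketch

Eliminating the tail from (1) leaves an equation for the head coefficients $\hat\theta$:
$$\Lambda^{-1}\hat\theta=\Phi^\top(K_\perp-\gamma K'_\perp+\alpha I)^{-1}\big(\mathbf R-(\Phi-\gamma\Phi')\hat\theta\big).$$
The last factor is the vector of TD errors of the head. Up to a scalar, the inverse is close to the Toeplitz matrix $(w_{i-l})$. The TD error at time $l$ is therefore paired with $\sum_jw_j\phi(X_{l+j})$. The Bellman noise at time $l$ is uncorrelated with the terms $j\le0$, but in general it is correlated with the terms $j\ge1$.

Two trajectory examples with $\alpha=0$ show the range of behavior. If $\tau_j=0$ for $j\ne0$, then $Z\propto\sum_{j\ge0}\gamma^j\phi(X_{-j})$. This is the eligibility trace of TD(1), a valid instrument. If $\tau_j=\gamma^{|j|}$, then $Z\propto\phi(X_0)-\gamma\phi(X_1)$. Interpolating TD then behaves like minimization of squared TD errors over the head, and inherits its bias.

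## 3 BENIGN AND HARMFUL OVERFITTING

Define the shrinkage operator $\mathcal S$ by
$$\mathcal Sv_\ell=\frac{n\lambda_\ell}{n\lambda_\ell+1+\alpha}\,v_\ell\quad(\ell\le p),\qquad\mathcal S=0\ \text{ on }G^\perp.$$
Let $\operatorname{sd}(f)^2=\|f\|^2-\|Pf\|^2=\mathbf E\operatorname{var}(f(X')\mid X)$. The *leakage* is
$$\mathcal L=\max_{\|f\|\le1}\operatorname{sd}(F\mathcal Sf),\qquad F=\sum_{j\ge1}w_jP^{j-1}.$$
It does not depend on the rewards. It is zero in the independent design, and also whenever $\tau_j=0$ for all $j\ne0$, since in both cases $w_j=0$ for $j\ge1$.

**Theorem 2 (Matching bounds).** *Fix $V\in L_2(\mu)$ and $\sigma\ge0$. Let $\mathcal R(V,\sigma)$ be the set of reward laws with value function $V$ and $\mathbf E\xi^2\le\sigma^2$. Then*
$$\sup_{\mathcal R(V,\sigma)}\|\overline V-V\|\asymp\|V-\mathcal SV\|+\sigma\mathcal L.$$
*If $\xi$ is independent of the states, then $\|\overline V-V\|\asymp\|V-\mathcal SV\|$.*

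The last statement includes regression with independent noise on the same states, which is the case $\gamma=0$. Since $\bar R\le2\|V\|+\sigma$, combining Theorem 2 with (3) gives our characterization.

**Corollary 1.** *Consider a regular sequence with bounded $\|V\|$ and fixed $\sigma>0$. Then $\|\widehat V-V\|\to0$ in probability for every sequence of reward laws in $\mathcal R(V,\sigma)$ if and only if*
$$\|V-\mathcal SV\|\to0\qquad\text{and}\qquad\mathcal L\to0.$$
*Regression with independent noise is consistent if and only if the first condition holds.*

For a broad class of chains, the tail affects the order of the leakage only through $\tau_1$.

**Theorem 3 (Reversible chains).** *In the trajectory design, suppose $P$ is self-adjoint and positive semidefinite on $L_2(\mu)$. Suppose $\tau_j=\int_{[0,\rho]}s^{|j|}d\nu(s)$ for a positive measure $\nu$. Then $\rho w_j\le w_{j+1}\le0$ for all $j\ge1$, and*
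$$-w_1\asymp\frac{\tau_1}{1+\alpha},\qquad\mathcal L\asymp\frac{\tau_1}{1+\alpha}\max_{\|f\|\le1}\operatorname{sd}(\mathcal Sf).$$

For such $P$, the canonical choice (2) has the required form, by the spectral theorem and the assumed decay of $\tau_j$. Thus leakage is small only if the tail decorrelates in one step, the explicit penalty dominates $\tau_1$, or the learned features evolve almost deterministically. Theorems 2 and 3 are proved in Appendix C.

### 3.1 Chains with Bounded Transition Densities

**Corollary 2.** *Fix a chain with $c_1\mu\le P(x,\cdot)\le C_1\mu$, where $c_1>0$. Take kernels with $|\phi|^2\le C_0p$ and $\sum_{\ell>p}\lambda_\ell=1$ such that*
$$\frac{p\log^3n}{n}\to0,\qquad n^2\sum_{\ell>p}\lambda_\ell^2\to0,\qquad\sup_x|k^\perp(x,x)-1|\to0.$$
*For any fixed square-integrable reward law, interpolating TD on a single trajectory is consistent if and only if $\|V-\mathcal SV\|\to0$.*

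*Proof.* Since $\beta(j)\le(1-c_1)^j$, we may take $b=\lceil\log^2n\rceil$. Lemma 2 shows that the sequence is regular with $\tau_j=0$ for $j\ne0$. Hence $\mathcal L=0$, and Theorem 2 and (3) apply. ∎

For example, let $\mu$ be uniform on the circle and use the real Fourier basis. Give the first $p$ functions eigenvalue $1$ and the next $N$ eigenvalue $1/N$, with $p$ odd and $N$ even. If $p\to\infty$, $p\log^3n=o(n)$ and $N/n^2\to\infty$, then interpolating TD is consistent for every such chain and every square-integrable reward.

### 3.2 Inner-Product Kernel Asymptotic Analysis

Let $\mu$ be uniform on $\{\pm1\}^d$. At each step, independently keep each coordinate with probability $a$ and otherwise redraw it. Let $R_i$ be $r(X_i)$ plus independent centered noise, with $\bar R$ bounded as $d\to\infty$. If $r_q$ is the degree-$q$ part of the Walsh expansion of $r$, then
$$V=\sum_qV_q,\qquad V_q=\frac{r_q}{1-\gamma a^q}.$$

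Fix an integer $Q\ge1$. Let $k(x,y)=h(\langle x,y\rangle/d)$, where $h(s)=\sum_th_ts^t$ has nonnegative summable coefficients. Assume that $h_0,\dots,h_Q>0$ and that $h_t>0$ for some $t>Q$. This covers the Gaussian kernel for every $Q$, and the two-layer ReLU neural tangent kernel for $Q=1,2$.

**Theorem 4.** *Fix $a,\gamma\in(0,1)$ and $\epsilon>0$. Let $d\to\infty$ with $d^{Q+\epsilon}\le n\le d^{Q+1-\epsilon}$ and $0\le\alpha=o(n/d^Q)$. Both designs are regular, with $G$ the polynomials of degree at most $Q$. The following limits hold in probability.*

1. *For independent transitions, $\|\widehat V-\sum_{q\le Q}V_q\|\to0$.*
2. *For a trajectory, $\|\widehat V-\sum_{q\le Q}\kappa_qV_q\|\to0$. The factors $\kappa_q$ are deterministic, $\kappa_0=1$, and*
$$1-\kappa_q\asymp\frac1{1+\alpha}\qquad(1\le q\le Q),$$
*with constants depending on $h,Q,a,\gamma$.*
3. *For $\alpha=0$ and $1\le q\le Q$, let $H_q=\kappa_q/(1-\gamma a^q)$, so that $\kappa_qV_q=H_qr_q$. Then*
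$$\frac12\le H_q\le C_h\,\frac{h(1)-h(a)}{1-a},\qquad C_h=\frac{2}{\sum_{t>Q}h_t/t}.$$
*In particular, $\kappa_q\to0$ as $a\to1$ with $\gamma\ge a$. If $h'(1)<\infty$, then $H_q\le C_hh'(1)$ for all $a$ and $\gamma$, and $H_q\to1$ as $a\to1$ with $\gamma$ fixed.*

The proof, including a formula for $\kappa_q$, is in Appendix D.

Suppose $r$ has degree at most $Q$ and variance bounded away from zero. Then ridgeless regression along the trajectory is consistent by Corollary 1, whereas TD is consistent if and only if $\alpha\to\infty$ within the stated range. For smooth kernels and slow dynamics, part 3 says that interpolating TD learns the nonconstant part of the *reward* in place of that of the value.

Thinning also restores consistency. If we keep every $(b+1)$th transition, with $b=\lceil\log^2n\rceil$, the coupling in Appendix B reduces the problem to part 1.

## 4 DISCUSSION

When the tail Gram matrix concentrates, interpolating TD is consistent for all rewards exactly when regression is consistent and the leakage vanishes. The second condition depends on the dynamics, so the kernel spectrum alone cannot decide it.

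Our results have three main limitations. They do not cover tails whose Gram matrix remains random in the limit. They concern on-policy evaluation with a fixed kernel, and so exclude control and feature learning. The remainder bound in Theorem 1 is also not optimized, particularly in its dependence on $\gamma$.

## A PROOF OF THE FIXED-SAMPLE RESULT

To prove that the iterations converge, we allow complex parameters in this appendix. Replace the discount by any $\zeta$ with $|\zeta|\le\gamma$, allow any $\alpha$ with $\operatorname{Re}\alpha\ge0$, and replace the normalizing factor $1+\alpha$ in $m$ and $\Omega$ by $1+|\alpha|$.

**Lemma 4.** *Uniformly over these parameters:*

1. *$\sum_j|m_j|\lesssim1$ and $|w_j|\lesssim e^{-c|j|}$.*
2. *The matrix $M_0=(m_{i-l})_{i,l\le n}$ satisfies $\|M_0^{-1}\|\lesssim1$.*
3. *$\|B\|\lesssim1$, and $\|(B+\Omega')^{-1}\|\lesssim1$ for every $\Omega'\succeq0$.*

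*For real $\alpha$, the real parts of $m$ and $w$ are at least $c$ on the unit circle. For a trajectory, so is the real part of $(1-\zeta/z)w$.*

*Proof.* Consider first a trajectory, and put $D=1-\zeta/z$. On the unit circle, $1-\gamma\le|D|\le2$ and $|\arg D|\le\arcsin\gamma$.

Call a closed sector with vertex $0$ *narrow* if it contains the positive axis and has opening at most $\pi/2+\arcsin\gamma<\pi$. For each narrow sector there is an angle $\varphi$ such that $\operatorname{Re}(e^{\mathrm i\varphi}x)\ge c|x|$ throughout the sector.

The number $\alpha$ and all values of $D\tau$ lie in one narrow sector. Hence $\operatorname{Re}(e^{\mathrm i\varphi}m)\ge c$ on the circle. By Parseval's identity, $\operatorname{Re}(e^{\mathrm i\varphi}x^*M_0x)\ge c|x|^2$, which proves part 2.

The decay of $\tau_j$ bounds $\sum_j|m_j|$. It also bounds $|m'|$ on a fixed annulus around the circle. Thus $|m|\ge c/2$ on a thinner fixed annulus, and Cauchy's estimate proves part 1.

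Every lagged second-moment matrix of $\phi$ has norm at most one, so $\|B\|\le2\sum_j|w_j|\lesssim1$. For $\theta\in\mathbb C^p$, let $f=\phi^\top\theta$. By Herglotz's theorem, $\mathbf E\,\overline{f(X_j)}f(X_0)=\int z^j\,d\pi_\theta(z)$ for a positive measure $\pi_\theta$ on the circle with mass $|\theta|^2$. Therefore
$$\theta^*B\theta=\int Dw\,d\pi_\theta,\qquad Dw=\frac{1+|\alpha|}{\alpha/D+\tau}.$$
All values of $\alpha/D$ and $\tau$ lie in one narrow sector, so $Dw$ lies in the conjugate sector. Also $|Dw|=|D|/|m|\ge c$. Since $\theta^*\Omega'\theta\ge0$ lies in that sector too, $|\theta^*(B+\Omega')\theta|\ge c|\theta|^2$. This proves part 3.

For real $\alpha$, both sectors can be taken to be $\{|\arg x|\le\arcsin\gamma\}$, with $\varphi=0$. Together with $\operatorname{Re}w=\operatorname{Re}m/|m|^2$, this gives the last assertions.

For independent transitions, positivity of $\tau(z)$ gives $|\tau_1|\le\tau_0$. The claims about $m$, $w$ and $\|B\|$ follow as above with $D=1-\zeta\tau_1/\tau_0$. Finally,
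$$m(B+\Omega')=I-\zeta\,\mathbf E\,\phi(X_0)\phi(X_0')^\top+m\Omega'$$
has Hermitian part at least $(1-\gamma)I$, since $\operatorname{Re}m\ge0$. ∎

*Proof of Theorem 1.* Put
$$M=\frac{K_\perp-\zeta K'_\perp+\alpha I}{1+|\alpha|},\qquad\Psi=\Phi-\zeta\Phi'.$$
Then $\|M-M_0\|\le\Delta$, so $\|M^{-1}\|\lesssim1$ when $\eta$ is small. The bound on $\Gamma$ gives $\|\Phi\|,\|\Psi\|\lesssim\sqrt n$.

**Replacing the inverse by a filter.** Let $W=(w_{i-l})_{i,l\le n}$ and $E=I-WM_0$. Since $wm=1$,
$$E_{il}=\sum_{t\notin\{1,\dots,n\}}w_{i-t}m_{t-l},\qquad\sum_{i,l}|E_{il}|\le\sum_j|m_j|\sum_j|j||w_j|\lesssim1.$$
Hence $\|\Phi^\top E\|\lesssim\sqrt p$. Let $W_b$ keep the entries of $W$ with $|i-l|\le b$. Then $\|W-W_b\|\lesssim e^{-cb}\lesssim1/n$. The identity $M^{-1}-W=\big(E+W(M_0-M)\big)M^{-1}$ now gives
$$\|\Phi^\top(M^{-1}-W_b)\|\lesssim\eta\sqrt n.\tag{4}$$

Define $\widehat B=\Omega+\frac1n\Phi^\top M^{-1}\Psi$ and $\hat g=\frac1n\Phi^\top M^{-1}\mathbf R$. The expressions $\frac1n\Phi^\top W_b\Psi$ and $\frac1n\Phi^\top W_b\mathbf R$ are sums of the lagged empirical moments, with weights $w_j$. By Bessel's inequality, $|\mathbf E\,\phi(X_j)R_0|\le\bar R$. So (4) implies
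$$\|\widehat B-B-\Omega\|\lesssim\eta,\qquad|\hat g-g|\lesssim\eta(\bar R+\hat R)+\Xi.\tag{5}$$
By Lemma 4, $\|\widehat B^{-1}\|\lesssim1$ when $\eta\le c$.

**Solvability and convergence.** We have
$$K-\zeta K'+\alpha I=(1+|\alpha|)M+\Psi\Lambda\Phi^\top.$$
Since $M$ and $\widehat B$ are invertible, Sylvester's determinant identity shows that this matrix is invertible. The quantity $\eta$ does not depend on $(\zeta,\alpha)$, so this holds for all the complex parameters at once.

Varying $\alpha$ shows that every eigenvalue of $K-\gamma K'$ has positive real part. Hence batch TD converges for small step sizes. Varying $\zeta$ shows that $K+\alpha I$ is invertible and that $\gamma(K+\alpha I)^{-1}K'$ has spectral radius below one. Hence fitted value iteration converges.

**The error.** Return to $\zeta=\gamma$ and real $\alpha$. The head coefficients of $\widehat V$ are $\hat\theta=\Lambda\Phi^\top u$, and (1) reads
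$$(1+\alpha)u=M^{-1}(\mathbf R-\Psi\hat\theta).$$
Multiplying by $\Phi^\top/n$ gives $\widehat B\hat\theta=\hat g$. Thus
$$\hat\theta-\bar\theta=\widehat B^{-1}\big(\hat g-g+(B+\Omega-\widehat B)\bar\theta\big).$$
Since $|\bar\theta|\lesssim\bar R$, (5) gives $|\hat\theta-\bar\theta|\lesssim\eta(\bar R+\hat R)+\Xi$.

Also $|\hat\theta|\lesssim|\hat g|\lesssim\hat R$, so $|u|\lesssim\sqrt n\,\hat R$. The squared norm of the tail of $\widehat V$ is
$$\sum_{\ell>p}\lambda_\ell^2\Big(\sum_iu_iv_\ell(X_i)\Big)^2\le\lambda_{p+1}\,u^\top K_\perp u\lesssim n\lambda_{p+1}\hat R^2.\qquad∎$$

## B PROOFS OF CONCENTRATION RESULTS

We use three published facts.

- **Coupling** (Berbee, 1979; Yu, 1994). Take $N$ segments of the stationary chain at mutual time distances at least $b$, together with their rewards. They can be coupled to independent segments with the same individual laws, so that all agree except with probability at most $N\beta(b)$.
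- **Matrix Bernstein** (Tropp, 2015). Let $A_i$ be independent centered $p\times p$ matrices with $\|A_i\|\le U$. If $\|\sum\mathbf EA_iA_i^\top\|$ and $\|\sum\mathbf EA_i^\top A_i\|$ are at most $v$, then $\mathbf P(\|\sum A_i\|\ge t)\le2p\exp\big(-t^2/(2v+2Ut/3)\big)$.
- **Positive sums** (Tropp, 2016). Independent positive semidefinite matrices $A_i$ of dimension at most $n$ satisfy $\mathbf E\|\sum A_i\|\lesssim\|\sum\mathbf EA_i\|+\log n\cdot\mathbf E\max_i\|A_i\|$.

In the independent design no coupling is needed.

*Proof of Lemma 1.* Fix $|j|\le b$. The $l$th summand in $e_j$ depends only on times in $[l-b,l+b]$. Split the indices into residue classes modulo $3b$, and couple each class to an independent sequence. There are $O(b^2)$ pairs of a lag and a class, each with $O(n/b)$ terms. All couplings therefore succeed except with probability $O(1/n)$.

For the matrix summands, the bounds $|\phi|^2\le C_0p$ and $\mathbf E\phi\phi^\top=I$ give $U\lesssim p$ and $v\lesssim np/b$ in each class. By Bernstein's inequality and a union bound, every centered class sum has norm
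$$\lesssim\sqrt{(np/b)\log n}+p\log n,$$
except with probability $O(1/n)$. Sum over classes and divide by $n$. The $|j|$ missing summands change the mean by at most $b/n$. The same argument handles $\Phi'^\top\Phi'$, which proves the bound on $\Gamma$.

For the rewards, $\mathbf E|\phi(X_j)R_0|^2\le C_0p\bar R^2$. After coupling, each centered class sum thus has expected norm $\lesssim\bar R\sqrt{np/b}$. Sum over classes, then over lags with the summable weights $|w_j|$, and apply Markov's inequality. The bound on $\hat R$ is also Markov's inequality. ∎

*Proof of Lemma 2.* Consider the tail Gram matrix of all observed states, of which there are at most $2n$. Both $K_\perp-T$ and $K'_\perp-T'$ are submatrices of its difference from $\tau_0I$. The diagonal of this difference has norm at most $\sup_x|k^\perp(x,x)-\tau_0|$.

Any two states with different indices have joint law at most $C_1\,\mu\otimes\mu$. Each off-diagonal entry therefore has second moment at most $C_1\sum_{\ell>p}\lambda_\ell^2$. Bound the operator norm of the off-diagonal part by its Frobenius norm. ∎

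*Proof of Lemma 3.* We first treat independent pairs, using a standard decoupling argument (Vershynin, 2012; Mei et al., 2022). Let $(Y_i,Y_i')$, $i\le N\le n$, be i.i.d. pairs with both marginals $\mu$. Let $A_{il}=k^\perp(Y_i,Y_l')\mathbf 1_{i\ne l}$, and let $\mathcal E$ be the supremum of $\mathbf E\|A\|$ over all such choices. It is finite because $|k^\perp|\le C_0$.

For a uniformly random subset $J$ of the indices, $A=4\,\mathbf E_JA_{J\times J^c}$, where the block is padded with zeros. Fix $J$ and condition on $(Y_l')_{l\notin J}$. The rows $y_i$ of the block are independent, and
$$\mathbf E[y_iy_i^\top\mid (Y'_l)_{l\notin J}]\preceq\lambda_{p+1}\big(k^\perp(Y_l',Y_{l'}')\big)_{l,l'\notin J}.$$
The Gram matrix on the right has expected norm at most $C_0+\mathcal E$. Also $\mathbf E\max_i|y_i|^2\le\iota$. The inequality for positive sums, applied to $\sum_iy_iy_i^\top$, gives $\mathcal E^2\lesssim\iota(\mathcal E+\log n)$. Hence
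$$\mathcal E\lesssim\sqrt{\iota\log n}.$$
For independent transitions, this bounds the off-diagonal parts of $K_\perp$ and $K'_\perp$. Markov's inequality completes that case.

For a trajectory, call an entry $k^\perp(X_i,X_l)$ *near* if $-b<l-i\le b$, and *far* otherwise. The near entries contribute $O(b\Delta_\infty)$ to $\Delta$. The far entries of $T$ and $T'$ contribute $O(\rho^b)=O(1/n)$.

Every pair $(i,l)$ has a unique representation
$$i=i_0+2bs,\qquad l=i_0+j+2bt,\qquad1\le i_0\le2b,\quad-b<j\le b,$$
and it is far exactly when $s\ne t$. For fixed $(i_0,j)$, the pairs $(X_{i_0+2bs},X_{i_0+j+2bs})$ are at time distances at least $b$. At most $n/(2b)+3\le n$ of them are involved. Couple them to independent pairs. The total failure probability is $O(1/n)$.

The far part is then a sum of $4b^2$ zero-padded submatrices of matrices of the form $A$. The sum of their norms has expectation at most $4b^2\mathcal E$, and Markov's inequality finishes the proof. ∎

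## C PROOFS OF THE ERROR CHARACTERIZATION

*Proof of Theorem 2.* Write $V=\phi^\top\theta^*+V_\perp$ with $V_\perp\in G^\perp$. In head coordinates, $\mathcal S=(I+\Omega)^{-1}$. By the definitions of $B$ and $g$,
$$\bar\theta-\theta^*=(B+\Omega)^{-1}(-\Omega\theta^*+x_\perp+x_\xi),$$
where
$$x_\perp=\mathbf E\,Z\big(V_\perp(X_0)-\gamma V_\perp(X_0')\big),\qquad x_\xi=\mathbf E\,Z\xi_0.$$
Bessel's inequality gives $|x_\perp|\lesssim\|V_\perp\|$.

The matrix $(B+\Omega)^{-1}(I+\Omega)=I+(B+\Omega)^{-1}(I-B)$ and its inverse $I+\mathcal S(B-I)$ are both bounded, by Lemma 4. Hence $|(B+\Omega)^{-1}x|\asymp|\mathcal Sx|$ for all $x$. Using $\mathcal S\Omega=I-\mathcal S$ and the bound on $x_\perp$, we obtain
$$\|\overline V-V\|\asymp\big|\mathcal Sx_\xi-(I-\mathcal S)\theta^*\big|+\|V_\perp\|.\tag{6}$$
If $\xi$ is independent of the states, then $x_\xi=0$, which proves the last claim. In the independent design, $x_\xi=0$ and $\mathcal L=0$, so (6) proves the theorem there too.

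For a trajectory, let $f=\phi^\top\theta$. By the Markov property, $\xi_0$ is uncorrelated with every function of $X_j$ for $j\le0$. For $j\ge1$, we may replace a function of $X_j$ by its conditional expectation given $X_1$. Thus, with $\psi=F\mathcal Sf$,
$$\theta^\top\mathcal Sx_\xi=\mathbf E\,\xi_0\psi(X_1)=\mathbf E\,\xi_0\big(\psi(X_1)-P\psi(X_0)\big)\le\sigma\operatorname{sd}(\psi).$$
It follows that $|\mathcal Sx_\xi|\le\sigma\mathcal L$, and (6) gives the upper bound.

For the lower bound, we may assume $\mathcal L>0$. Take a maximizer $f\in G$ in the definition of $\mathcal L$ and set
$$\xi=\pm\frac{\sigma}{\mathcal L}\big(\psi(X')-P\psi(X)\big),\qquad R=V(X)-\gamma V(X')+\xi.$$
Both reward laws belong to $\mathcal R(V,\sigma)$ and have $|\mathcal Sx_\xi|=\sigma\mathcal L$. Now apply (6) and the inequality $\max_\pm|y\pm x|\ge\max(|x|,|y|)$. ∎

*Proof of Theorem 3.* **Signs.** Suppose first that $\alpha>0$ and that $\nu$ has finitely many atoms $s_1,\dots,s_N\in(0,\rho]$, with masses $\nu_t>0$. Then
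$$(1+\alpha)m(z)=\alpha+\sum_{t=1}^N\nu_t\frac{(1-s_t^2)(z-\gamma)}{(1-s_tz)(z-s_t)}.$$
Outside the unit disc, $m$ has exactly the $N$ simple poles $1/s_t$, and $m(\infty)>0$. Since $\operatorname{Re}m>0$ on the unit circle, the argument principle gives exactly $N$ zeros outside the disc.

On the real axis, $m$ tends to $-\infty$ just to the right of each of these poles and to $+\infty$ just to the left. There is therefore a zero between any two consecutive poles, and one after the last. These zeros $z_1,\dots,z_N$ exhaust the count. So each is simple, exceeds $1/\rho$, and has $m'(z_t)>0$.

The function $w(z)-\sum_t[m'(z_t)(z-z_t)]^{-1}$ is analytic on $|z|\ge1$, including at infinity. Its Laurent series has no positive powers. Consequently,
$$w_j=-\sum_t\frac{z_t^{-j-1}}{m'(z_t)}\qquad(j\ge1),$$
which gives $\rho w_j\le w_{j+1}\le0$.

For general $\nu$ and $\alpha\ge0$, approximate $\nu$ weakly by such measures and $\alpha$ by positive numbers. The functions $m$ converge uniformly on the circle to a nonvanishing limit. Hence each $w_j$ converges, and the inequalities persist.

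**Size.** Let $\mathsf M=(m_{i-l})$ and $\mathsf W=(w_{i-l})$ act on $\ell_2(\mathbb Z)$. Split the indices into positive ($+$) and nonpositive ($-$) ones. Since $\mathsf M\mathsf W=I$,
$$\mathsf M_{++}\mathsf W_{+-}=-\mathsf M_{+-}\mathsf W_{--}.$$
By Lemma 4, $\mathsf M_{++}$ and $\mathsf W_{--}$ are bounded and have Hermitian parts at least $cI$. They therefore have bounded inverses, and $\|\mathsf W_{+-}\|\asymp\|\mathsf M_{+-}\|$.

The block $\mathsf W_{+-}$ contains only the coefficients with $j\ge1$, so
$$|w_1|\le\|\mathsf W_{+-}\|\le\sum_{j\ge1}|w_j|\le\frac{|w_1|}{1-\rho}.$$
For $j\ge1$, the number $(1+\alpha)m_j=\tau_j-\gamma\tau_{j+1}$ lies between $(1-\gamma)\tau_j$ and $\tau_j\le\rho^{j-1}\tau_1$. The same reasoning gives $\|\mathsf M_{+-}\|\asymp\tau_1/(1+\alpha)$. This proves the estimate for $w_1$ and shows that
$$-\sum_{j\ge1}w_js^{j-1}\asymp\frac{\tau_1}{1+\alpha}\qquad\text{uniformly for }s\in[0,1].\tag{7}$$

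Finally, let $\mu_f$ be the spectral measure of $P$ at a function $f$. It is supported on $[0,1]$, so
$$\operatorname{sd}(Ff)^2=\int\Big(\sum_{j\ge1}w_js^{j-1}\Big)^2(1-s^2)\,d\mu_f(s)\asymp\Big(\frac{\tau_1}{1+\alpha}\Big)^2\operatorname{sd}(f)^2.$$
Apply this to $\mathcal Sf$ and maximize. ∎

## D PROOF OF THE INNER-PRODUCT KERNEL RESULTS

Implicit constants here may depend on $h,Q,a,\gamma,\epsilon$. Write $\chi_S(x)=\prod_{i\in S}x_i$ and $h_>(s)=\sum_{t>Q}h_ts^t$. We have $P\chi_S=a^{|S|}\chi_S$. The head consists of the $\chi_S$ with $|S|\le Q$, so $|\phi|^2=p\lesssim d^Q$.

Choose $\tau_j=h_>(a^{|j|})$. This has the form required by Theorem 3, with $\nu=\sum_{t>Q}h_t\delta_{a^t}$, $\rho=a$ and $\tau_1>0$. On the circle,
$$\tau=\sum_{t>Q}h_t\Pi_{a^t},\qquad\Pi_s(z):=\sum_js^{|j|}z^j=\frac{1-s^2}{|1-sz|^2}\ge\frac{1-s}{1+s}.$$
Since $\beta(j)\le da^j$, the standing assumptions hold for large $d$ with $b=\lceil\log^2n\rceil$.

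### D.1 Regularity

**Eigenvalues.** Put $y_i=x_ix_i'$ and $\bar y=\frac1d\sum_iy_i$, so that $k(x,x')=h(\bar y)$. Let $S_t$ be the set of indices that occur an odd number of times in $t$ uniform draws from $\{1,\dots,d\}$. Then $\bar y^{\,t}=\mathbf E\chi_{S_t}(y)$, and the eigenvalue of $\chi_S$ is
$$\lambda_S=\sum_th_t\,\mathbf P(S_t=S).$$
For $|S|\le Q$, the term $t=|S|$ gives $\lambda_S\gtrsim d^{-Q}$.

Now let $|S|>Q$. If $t\le2Q+2$, the probability vanishes unless $|S|\le t$. By symmetry it is then at most $\binom d{|S|}^{-1}\lesssim d^{-Q-1}$. If $t>2Q+2$, then for uniform $y$,
$$\mathbf P(S_t=S)=\mathbf E\,\bar y^{\,t}\chi_S(y)\le\mathbf E\,\bar y^{\,2Q+2}\lesssim d^{-Q-1}.$$
Thus for large $d$ the head carries the $p$ largest eigenvalues, $n\lambda_{p+1}\lesssim d^{-\epsilon}$, and $\|\Omega\|\to0$.

**Entries.** We have $k^\perp=h_>(\bar y)-f(y)$, where $f$ is the part of $h_>(\bar y)$ of degree at most $Q$. Suppose $t>Q$ and $|S_t|\le Q$. Then one of the last $Q+1$ draws removed an index, and the last such removal was from a set of size at most $Q+1$. Therefore
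$$\|f\|_\infty\le\sum_{t>Q}h_t\,\mathbf P(|S_t|\le Q)\le h(1)(Q+1)^2/d.$$

The normalized inner product of two sampled states with different indices is an average of $d$ independent signs. Its mean is $a^j$ at time lag $j$, and $0$ for independent states. By Hoeffding's inequality, all these averages are within $C\sqrt{\log d/d}$ of their means with probability tending to one. The function $h_>$ is Lipschitz on $[-\frac{1+a}2,\frac{1+a}2]$, and each state has normalized inner product exactly $1$ with itself. Hence, on this event, $\Delta_\infty\lesssim\sqrt{\log d/d}$ in both designs.

**Operator norm.** Fix $N\ge2$ and let $y$ be uniform. Since $|h_>(\bar y)|\le h(1)|\bar y|^{Q+1}$, Khintchine's inequality gives $\|h_>(\bar y)\|_{L_N}\le C_Nd^{-(Q+1)/2}$.

For polynomials of degree at most $Q$ on the cube, hypercontractivity states that $\|f\|_{L_N}\le(N-1)^{Q/2}\|f\|_{L_2}$ (O'Donnell, 2014, Chapter 9). Since $\|f\|_{L_2}\le\|h_>(\bar y)\|_{L_2}$, we also have $\|k^\perp\|_{L_N}\le C_N'd^{-(Q+1)/2}$. Bounding a maximum by an $\ell_N$ norm gives
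$$\iota\le C_N''\,n^{1+4/N}d^{-Q-1},$$
which is $O(d^{-\epsilon/2})$ for a sufficiently large fixed $N$. Lemma 3 yields $\Delta\to0$ in probability. Both designs are therefore regular.

### D.2 The Limit

By (3), Lemma 4 and $\|\Omega\|\to0$, it suffices to compute $B^{-1}g$. Let $\hat r(S)$ be the Walsh coefficients of $r$. For independent transitions, $B=w_0\operatorname{diag}(1-\gamma a^{|S|})$ and $g_S=w_0\hat r(S)$. This proves part 1.

For a trajectory, $\mathbf E\,\chi_S(X_j)\chi_{S'}(X_0)=a^{|S||j|}\mathbf 1_{S=S'}$, so $B$ is again diagonal. With $|S|=q$ and $s=a^q$,
$$B_{SS}=B_q:=\sum_jw_j\big(s^{|j|}-\gamma s^{|j-1|}\big),\qquad g_S=\hat r(S)\sum_jw_js^{|j|}.$$
Lemma 4 gives $B_q\asymp1$. The factor multiplying $V_q$ is $\kappa_q=(1-\gamma s)\sum_jw_js^{|j|}/B_q$. Since $|j-1|=|j|+1$ for $j\le0$, those terms cancel in $\kappa_q-1$, leaving
$$\kappa_q=1+\frac{\gamma(1-s^2)}{B_q}\sum_{j\ge1}w_js^{j-1}.\tag{8}$$
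Thus $\kappa_0=1$, and (7) proves part 2.

### D.3 The Interpolating Case

Let $\alpha=0$ and $1\le q\le Q$. Then $w=1/\big((1-\gamma/z)\tau\big)$. Integrating with respect to normalized arc length,
$$H_q=\frac{\int\omega\,\operatorname{Re}(1-\gamma/z)^{-1}}{\int\omega},\qquad\omega=\frac{\Pi_{a^q}}{\tau}.$$
The function $\operatorname{Re}(1-\gamma/z)^{-1}$ is at least $1/2$ and has mean one. Hence $1/2\le H_q\le\max\omega/\min\omega$.

Put $\vartheta_t=(1-a^t)/(1+a^t)=\tanh\big(\frac t2\log\frac1a\big)$. For $t>q$ and $z=e^{\mathrm i\varphi}$,
$$\frac{\Pi_{a^t}(z)}{\Pi_{a^q}(z)}=\frac{\vartheta_t}{\vartheta_q}\cdot\frac{\vartheta_q^2\cos^2(\varphi/2)+\sin^2(\varphi/2)}{\vartheta_t^2\cos^2(\varphi/2)+\sin^2(\varphi/2)}\in\Big[\frac{\vartheta_q}{\vartheta_t},\frac{\vartheta_t}{\vartheta_q}\Big].\tag{9}$$
Concavity of $\tanh$ gives $\vartheta_t/\vartheta_q\le t/q$. Also $\vartheta_t\le1-a^t$ and $\vartheta_q\ge(1-a)/2$. Summing (9) with weights $h_t$ gives
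$$\sum_{t>Q}\frac{h_t}t\le\frac1\omega\le\frac{2\,(h(1)-h(a))}{1-a},$$
which proves the stated bound on $H_q$.

If $\gamma\ge a$, then $1-\gamma a^q\le(q+1)(1-a)$. Hence $0<\kappa_q\le(q+1)C_h\,(h(1)-h(a))$, which tends to zero as $a\to1$.

Suppose $h'(1)=\sum_tth_t<\infty$. Convexity gives $H_q\le C_hh'(1)$. For $z\ne1$, the ratio (9) tends to $t/q$ as $a\to1$ and is bounded by $t/q$. By dominated convergence, $\omega$ converges boundedly almost everywhere to a positive constant. Therefore $H_q\to1$, which completes the proof of Theorem 4. ∎

For the example in Section 1, take $h(s)=(1+s)^2$ and $Q=1$. Then $\tau=\Pi_{a^2}$, so $w_1=-a^2/(1-a^4)$, $w_j=0$ for $j\ge2$, and $B_1=(1-2a^3+a^4)/(1-a^4)$. Formula (8) becomes
$$\kappa_1=1-\frac{\gamma a^2(1+a)}{1+a+a^2-a^3}.$$
At $a=\gamma=0.99$, this gives $\kappa_1\approx0.0345$ and $H_1\approx1.73$.
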